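# When Is a Gaussian Joint Chance Constraint Ball-Homeomorphic? A Correlation-Free Threshold for Exponentially Convexifiable Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Reparameterized methods such as Hom-PGD⁺ assume that the constraint set is homeomorphic to a ball, and joint chance constraints are their leading application. We give conditions under which this assumption is true. Consider the constraint $\Pr(\xi_i\le r_i(\mathbf x),\ i=1,\dots,m)\ge p$ on a convex body. Here $\boldsymbol\xi$ is a standardized Gaussian vector with any fixed correlation matrix, and each $e^{-\lambda r_i}$ is convex. Let $\Phi$ be the normal distribution function. We prove that the feasible set is convex whenever $p\ge\Phi(\lambda)$. If the best attainable probability $p^*$ exceeds $\Phi(\lambda)$, then for every $p\in[1/2,p^*)$ the set is an explicit bi-Lipschitz image of a ball, although it may be non-convex. The threshold does not depend on the dimension, on $m$, or on the correlations. As a convexity threshold it is optimal within a factor of two in the risk $1-p$.

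Both results follow from a new sharp concavity inequality for Gaussian distribution functions. That inequality also gives the Gaussian $L_q$-Brunn–Minkowski inequality for every $q<1$, without symmetry, for convex bodies of measure at least $\Phi(\sqrt{1-q})$. Finally, for linear constraints with an arbitrary Gaussian matrix whose row standard deviations vary by a bounded factor, we prove ball-homeomorphism at risks below $1/2$ whenever one interior decision beats the allowed risk by a logarithmic factor.

## 1 Introduction

We study the shape of the feasible set of a *joint chance constraint* (JCC), which requires many random inequalities to hold simultaneously with probability at least $p$. The Hom-PGD⁺ paper [HP] optimizes over *ball-homeomorphic* (BH) sets by learning a map from the unit ball onto the set. It counts chance-constrained programs among the BH problems, but does not prove that they are. For a general set, it proposes a topological test that needs exponentially many samples.

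The difficulty lies in the joint probability. Two Gaussian constraints, each defining an interval at every confidence level, can jointly define a disconnected set (Sec. 5). Prékopa (1971) proved convexity when the safety margins are concave in the decision. This hypothesis typically fails once the decision affects the size of the noise. Henrion & Strugarek (2008) allowed power-concave margins above an explicit confidence level, but needed independent noise. Later results either assume a concavity property of the copula or use a level that depends on the dimension of the noise (Table 1 and Appendix A). In power grids, the noise is correlated and there are thousands of constraints.

Table 1: Results on the shape of JCC sets, specialized to Gaussian marginals.

| Reference | Constraints | Dependence | Level | Conclusion |
|---|---|---|---|---|
| Prékopa (1971) | concave margins | any fixed correlation | any $p$ | convex |
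| Henrion & Strugarek (2008) | $q$-concave margins, $q<0$ | independent | $p>\Phi(\sqrt{1-q})$ | convex |
| Henrion & Strugarek (2011); van Ackooij (2015) | $q$-concave margins | copula with assumed concavity | $p$ large | convex |
| van Ackooij & Malick (2019) | generalized concavity | any fixed correlation | depends on noise dimension | convex |
| Corollary 4.1 | positive $q$-concave margins, $q<1$ | any fixed correlation | $p\ge\Phi(\sqrt{1-q})$ | convex |
| Theorem 2 | $e^{-\lambda r_i}$ convex, $p^*>\Phi(\lambda)$ | any fixed correlation | $1/2\le p<p^*$ | BH |
| Theorem 3 | linear, bounded variation of row deviations | any Gaussian matrix | $p>1/2$, logarithmic risk margin | BH |

This leaves the question: *is there a reliability level, independent of the problem size and of the correlations, that forces a Gaussian JCC set to be a ball?* Our contributions are as follows.

▷ In Sec. 3, we prove that every standardized Gaussian distribution function is concave in the coordinates $e^{-\lambda r_i}$ wherever its value is at least $\Phi(\lambda)$. This level is sharp.

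▷ In Sec. 4, we answer the question for fixed correlations and margins with $e^{-\lambda r_i}$ convex. In particular, the Gaussian threshold of Henrion and Strugarek remains valid, unchanged, without independence. We also treat Gaussian constraint matrices under a logarithmic risk margin.

▷ In Sec. 5, we show that the set can be disconnected at every risk greater than $2(1-\Phi(\lambda))$, and that the BH sets we obtain can be non-convex.

## 2 Problem Statement

Write $\varphi$ for the standard normal density and $\bar\Phi=1-\Phi$. Let $\mathcal X\subset\mathbb R^n$ be compact and convex with non-empty interior, and let $\mathcal B$ be the closed unit ball. Let $\boldsymbol\xi\in\mathbb R^m$ be a centered Gaussian vector with unit variances. Its correlation matrix $\Sigma$ may be singular, but does not depend on $\mathbf x$. We consider

$$\min_{\mathbf x} f(\mathbf x)\quad\text{s.t.}\quad \mathbf x\in\mathcal K_p:=\{\mathbf x\in\mathcal X: P(\mathbf x)\ge p\},\qquad P(\mathbf x):=\Pr\big(\xi_i\le r_i(\mathbf x)\ \ \forall i\big). \tag{P}$$

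We call $r_i$ the *margins* and $P$ the *reliability*, and put $p^*=\max_{\mathcal X}P$. A constraint $\sigma_i(\mathbf x)\xi_i\le b_i(\mathbf x)$ with $\sigma_i>0$ has margin $b_i/\sigma_i$. Noise with a Gaussian copula and other continuous marginals takes the same form after each margin is transformed.

**Assumption 1.** The margins are continuous, and for some $\lambda>0$ each $e^{-\lambda r_i}$ is convex on $\mathcal X$.

For smooth margins this says $\nabla^2r_i\preceq\lambda\nabla r_i\nabla r_i^\top$. It is checked one constraint at a time. Concave margins satisfy it for every $\lambda>0$.

For $a,b>0$ let $M_q^t(a,b)=((1-t)a^q+tb^q)^{1/q}$, with $M_0^t(a,b)=a^{1-t}b^t$. A positive function $r$ is *$q$-concave* if $r((1-t)\mathbf x+t\mathbf y)\ge M^t_q(r(\mathbf x),r(\mathbf y))$ for all $\mathbf x,\mathbf y$ and $t\in[0,1]$.

**Open Issues:** Under Assumption 1, every individual chance constraint defines a convex set. The joint constraint lets risk move between the rows, and this can destroy convexity and even connectedness.

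## 3 Exponential Reparameterization Approach

### 3.1 A Sharp Concavity Inequality

Let $F(\mathbf r)=\Pr(\xi_i\le r_i\ \forall i)$. For $\lambda>0$ define

$$G(\mathbf w)=F\big(-\lambda^{-1}\log w_1,\dots,-\lambda^{-1}\log w_m\big),\qquad \mathbf w\in(0,\infty)^m .$$

Then $P(\mathbf x)=G(e^{-\lambda\mathbf r(\mathbf x)})$, and $G$ is non-increasing in each variable.

**Theorem 1** (Concavity in exponential coordinates). *For every $m$, every correlation matrix $\Sigma$ and every $\lambda>0$:*

*(i) The set $\{G\ge\Phi(\lambda)\}$ is convex, and $G$ is concave on it.*

*(ii) If $G(\mathbf w^\circ)\ge\Phi(\lambda)$ and $G(\mathbf w)\ge1/2$, then for all $t\in[0,1]$,*

$$G\big((1-t)\mathbf w+t\mathbf w^\circ\big)\ \ge\ \min\Big\{\Phi(\lambda),\ G(\mathbf w)+t\big(G(\mathbf w^\circ)-\Phi(\lambda)\big)\Big\}. \tag{1}$$

The level in (i) cannot be lowered. For $m=1$ and $w=e^{-\lambda r}$, we have $G''(w)=\varphi(r)(\lambda-r)/(\lambda w)^2$, which is positive when $r<\lambda$. A single constraint is therefore the worst case.

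The theorem has a geometric consequence. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $h_K$ be the support function of $K$.

**Corollary 3.1** (Gaussian $L_q$-Brunn–Minkowski inequality). *Let $q<1$, and let $K,L\subset\mathbb R^d$ be compact convex sets with $\gamma(K),\gamma(L)\ge\Phi(\sqrt{1-q})$. For $t\in[0,1]$ put*

$$K_t=\{\mathbf z:\ \boldsymbol\nu\cdot\mathbf z\le M_q^t(h_K(\boldsymbol\nu),h_L(\boldsymbol\nu))\ \text{ for all unit }\boldsymbol\nu\}.$$

*Then $\gamma(K_t)\ge(1-t)\gamma(K)+t\gamma(L)$. The level $\Phi(\sqrt{1-q})$ is optimal for this inequality.*

For $q=0$, this implies the Gaussian log-Brunn–Minkowski inequality for all convex bodies of measure at least $0.842$, in every dimension. The proofs are in Appendix D.

### 3.2 Reduction to Gaussian Needles

We prove Theorem 1 by splitting $\gamma$ into one-dimensional Gaussian measures, or *needles*, that all give the same mass to a chosen polyhedron.

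**Lemma 3.2** (Gaussian needles). *Let $C\subset\mathbb R^d$ be a polyhedron with $p=\gamma(C)\in(0,1)$. There is a random pair $(\mathbf a,\mathbf v)$ with $\|\mathbf v\|\le1$ such that the measures $\gamma_{\mathbf a,\mathbf v}=\mathcal N(\mathbf a,\mathbf v\mathbf v^\top)$ satisfy*

$$\mathbb E\,\gamma_{\mathbf a,\mathbf v}=\gamma,\qquad \gamma_{\mathbf a,\mathbf v}(C)=p\quad\text{almost surely}.$$

Decompositions of this kind come from stochastic localization (Eldan, 2013; Klartag, 2018; Eldan, Koehler & Zeitouni, 2022). Appendix C gives a self-contained proof.

On a needle, two constraints determine the intersection with $C$, however large $m$ is. When $p\ge\Phi(\lambda)$, both lie at least $\lambda$ standard deviations from the center of the needle. The bound $\|\mathbf v\|\le1$ ensures that rescaling the needle does not increase the exponent $\lambda$. What remains is a scalar inequality.

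## 4 Topology and Landscape Analysis

For a set $\mathcal K$ and an interior point $\mathbf x^\circ$, recall the gauge mapping ([HP], Definition B.4):

$$\psi(\mathbf z)=\mathbf x^\circ+\frac{\|\mathbf z\|}{g(\mathbf z)}\,\mathbf z,\qquad \psi(\mathbf 0)=\mathbf x^\circ,\qquad g(\mathbf z)=\inf\{t>0:\mathbf x^\circ+\mathbf z/t\in\mathcal K\}. \tag{2}$$

The proofs for this section are in Appendix E.

### 4.1 Fixed Correlations

**Theorem 2** (Ball-homeomorphism of JCC sets). *Let Assumption 1 hold.*

*(i) For every $p\ge\Phi(\lambda)$, the set $\mathcal K_p$ is convex and $P$ is concave on it.*

*(ii) Suppose $p^*>\Phi(\lambda)$, and let $p\in[1/2,p^*)$. For every $\mathbf x^\circ\in\operatorname{int}\mathcal X$ with $P(\mathbf x^\circ)>\max\{p,\Phi(\lambda)\}$, the mapping (2) is a bi-Lipschitz homeomorphism from $\mathcal B$ onto $\mathcal K_p$. Such points $\mathbf x^\circ$ exist.*

*(iii) If $p^*>\Phi(\lambda)$, every local maximizer of $P$ on $\mathcal X$ with value at least $1/2$ is a global maximizer.*

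One sufficiently reliable decision thus certifies the BH assumption at all lower confidence levels down to $1/2$. The homeomorphism needs no training, since it can be evaluated by bisection with a membership oracle. In the range of (i), every local minimizer of a convex objective in (P) is global.

**Corollary 4.1.** *If the margins are positive and $q$-concave for some $q<1$, then $\mathcal K_p$ is convex for all $p\ge\Phi(\sqrt{1-q})$.*

For example, log-concave margins give a convex set for $p\ge0.842$. Constraints $\sigma_i(\mathbf x)\xi_i\le b_i$, with convex $\sigma_i>0$ and constants $b_i>0$, have $q=-1$ and give a convex set for $p\ge0.922$. Both ranges include the usual 95% and 99% levels.

### 4.2 Extending beyond Fixed Correlations

Now let the entries of $\mathbf A\in\mathbb R^{m\times n}$ and $\mathbf b\in\mathbb R^m$ be jointly Gaussian, with arbitrary means and covariances. The correlations among the rows of $\mathbf A\mathbf x-\mathbf b$ may then depend on $\mathbf x$. Let $V(\mathbf x)=1-\Pr(\mathbf A\mathbf x\le\mathbf b)$, and let $\sigma_i(\mathbf x)$ be the standard deviation of row $i$.

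**Assumption 2.** For some $\kappa\ge1$, we have $0<\sigma_i(\mathbf x)\le\kappa\,\sigma_i(\mathbf y)$ for all $i$ and all $\mathbf x,\mathbf y\in\mathcal X$.

**Theorem 3** (Gaussian constraint matrices). *There is an absolute constant $C_0$ with the following property. Let Assumption 2 hold, and let $\epsilon_0,\epsilon\in(0,1/2)$ satisfy*

$$\epsilon\ \ge\ C_0\,\kappa^2\,\epsilon_0\log(m/\epsilon_0).$$

*If $\mathbf x^\circ\in\operatorname{int}\mathcal X$ and $V(\mathbf x^\circ)<\epsilon_0$, then (2) is a bi-Lipschitz homeomorphism from $\mathcal B$ onto $\{\mathbf x\in\mathcal X:V(\mathbf x)\le\epsilon\}$.*

## 5 Illustrative Examples

In each example $m=2$ and $\xi_2=-\xi_1$. Hence $P=\Phi(r_1)+\Phi(r_2)-1$ wherever $r_1+r_2\ge0$.

### 5.1 The Threshold Is Tight within a Factor of Two

Fix $0<p<2\Phi(\lambda)-1$, and choose $b\in(0,\lambda)$ with $2\Phi(b)-1=p$. On $\mathcal X=[-\frac12,\frac12]$ let

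$$r_1(x)=b-\lambda^{-1}\log(1+x),\qquad r_2(x)=r_1(-x).$$

Each $e^{-\lambda r_i}$ is affine. The function $P$ is even, $P(0)=p$, and $P''(0)=2\varphi(b)(\lambda-b)/\lambda^2>0$. So $P(\pm x_1)>p$ for some small $x_1>0$. After decreasing $b$ slightly, we have $P(0)<p<P(\pm x_1)$, and $\mathcal K_p$ is disconnected.

Thus every risk at most $\bar\Phi(\lambda)$ guarantees convexity, while no risk in $(2\bar\Phi(\lambda),1)$ guarantees even connectedness.

### 5.2 Non-convex Balls

Let $1/2\le p<2\Phi(\lambda)-1$, $\mathcal X=[\delta,1]^2$ and $r_i(\mathbf x)=-\lambda^{-1}\log x_i$. For small $\delta$ we have $p^*>\Phi(\lambda)$, so $\mathcal K_p$ is BH by Theorem 2. On the line $t\mapsto e^{-\lambda b}(1+t,1-t)$, near $t=0$, we recover the previous example. Hence $\mathcal K_p$ is not convex.

### 5.3 Gaussian Matrices Need Some Risk Margin

For $b\ge1$ and $x\in[-1,1]$, consider the linear constraints

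$$(2+x)(\xi_1-b)+x/b\le0,\qquad (2-x)(\xi_2-b)-x/b\le0 .$$

Assumption 2 holds with $\kappa=3$. The margins are $r_1(x)=b-x/(b(2+x))$ and $r_2(x)=r_1(-x)$, so $P''(0)=\varphi(b)/(2b)>0$. The feasible set is therefore disconnected at levels slightly above $2\Phi(b)-1$. These levels approach $1$ as $b$ grows.

## 6 Conclusion and Limitations

For Gaussian noise with fixed correlations, and margins with $e^{-\lambda r_i}$ convex, the one-dimensional level $\Phi(\lambda)$ guarantees convexity of a joint chance constraint of any size. One decision above this level makes the set a ball at all lower levels down to $1/2$.

Several **limitations** remain. (i) The level is sharp for concavity of the reliability, but for convexity of $\mathcal K_p$ the range $2\Phi(\lambda)-1\le p<\Phi(\lambda)$ is left open. (ii) Our results concern exact probabilities, and do not cover the sample-average sets used in the experiments of [HP]. (iii) The needle argument requires a Gaussian copula. (iv) We do not claim that the dependence on $\kappa$ and $m$ in Theorem 3 is optimal.

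## A Related Work

**Eventual convexity.** The closest result is that of Henrion & Strugarek (2008), which for standard normal marginals gives Corollary 4.1 when $\Sigma=I$ and $q<0$. The copula extensions (Henrion & Strugarek, 2011; van Ackooij, 2015) take a generalized concavity of the copula as a hypothesis. Theorem 1 proves a property of this type for all Gaussian copulas. Van Ackooij & Malick (2019) treat more general constraints and elliptical laws through a radial decomposition, which brings the noise dimension into the threshold. Zhang & Lisser (2026) treat skewed generalized hyperbolic variables. We know of no earlier threshold for power-concave margins that is uniform over both $m$ and $\Sigma$.

**Topology.** Henrion (2002; 2007) studies connectedness and other structural properties of chance-constrained sets. It is elementary that a linear JCC set is star-shaped about any decision that is feasible almost surely. Such a decision does not exist under Assumption 2, and Theorem 3 replaces it by a decision of small positive risk.

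**Gaussian inequalities.** Ehrhard's (1983) inequality implies that $F$ is concave on $\{F\ge1/2\}$. This is the limit $\lambda\to0$ of Theorem 1(i). The log-Brunn–Minkowski problem of Böröczky et al. (2012) concerns origin-symmetric bodies. Hosle et al. (2021) proved its Gaussian form for symmetric bodies containing a centered ball of radius $\sqrt{(d+1)/2}$. Corollary 3.1 has a dimension-free hypothesis, needs no symmetry, and includes negative $q$. It says nothing about bodies of small measure.

**Localization.** The classical needles of Lovász & Simonovits (1993) are log-concave but not Gaussian, which is not enough here. Klartag (2018) steers Eldan's process to obtain Gaussian measures of low rank. Eldan, Koehler & Zeitouni (2022) steer it to rank one while holding one expectation fixed. Appendix C is a discrete version of that idea.

## B Preliminaries for Technical Proofs

### B.1 Basic Facts

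Write $\xi_i=\boldsymbol\nu_i\cdot\mathbf Z$, where $\mathbf Z\sim\gamma$ and the $\boldsymbol\nu_i$ are unit vectors. Then $F(\mathbf r)=\gamma(C_{\mathbf r})$, where $C_{\mathbf r}=\{\mathbf z:\boldsymbol\nu_i\cdot\mathbf z\le r_i\ \forall i\}$.

**(F1)** $F<1$, and $F$ is jointly continuous in $(\mathbf r,\Sigma)$, because the marginals have no atoms.

**(F2)** If $G(\mathbf w)>0$ and $0<s<1$, then $G(s\mathbf w)>G(\mathbf w)$. Indeed, the continuous function $\max_i(\boldsymbol\nu_i\cdot\mathbf z-r_i)$ takes a non-positive value and is unbounded above. For each $t>0$ it therefore lies in $(0,t)$ on a non-empty open set. Also, $G(s\mathbf w)\to1$ as $s\to0$, for every $\mathbf w$.

**(F3)** If $\Sigma\succ0$, then $F$ is smooth and $\partial_iF(\mathbf r)=\varphi(r_i)\Pr(\xi_j\le r_j\ \forall j\ne i\mid\xi_i=r_i)$. This is non-negative, and non-decreasing in $r_j$ for each $j\neq i$.

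**(F4)** *Gaussian isoperimetry* (Sudakov & Tsirelson, 1974; Borell, 1975). If $\gamma(C)\ge\Phi(a)$, the $t$-neighborhood of $C$ has measure at least $\Phi(a+t)$. In particular, a polyhedron of measure $1-\epsilon$, with $0<\epsilon\le1/2$, has Gaussian surface area at least $\varphi(\Phi^{-1}(\epsilon))\ge\epsilon/2$.

### B.2 Gauge Mapping

**Lemma B.1.** *Let $\mathcal K$ be compact. Suppose a closed ball $B\subset\mathcal K$, with center $\mathbf x^\circ$ and radius $\rho>0$, satisfies $[\mathbf y,\mathbf x]\subset\mathcal K$ for all $\mathbf y\in B$ and $\mathbf x\in\mathcal K$. Then (2) is a bi-Lipschitz homeomorphism from $\mathcal B$ onto $\mathcal K$.*

*Proof.* Take $\mathbf x^\circ=\mathbf 0$. The set $\mathcal K$ is the union of the convex sets $\operatorname{conv}(B\cup\{\mathbf x\})$ over $\mathbf x\in\mathcal K$. Each has a $(1/\rho)$-Lipschitz gauge, and $g$ is the infimum of these gauges. So $g$ is $(1/\rho)$-Lipschitz. Since $\mathcal K$ is compact and star-shaped, $g$ is bounded away from zero on the unit sphere and $\mathcal K=\{g\le1\}$. The map $\psi$ and its inverse $\mathbf x\mapsto g(\mathbf x)\mathbf x/\|\mathbf x\|$ are positively homogeneous and Lipschitz on the unit sphere. Hence both are Lipschitz. ∎

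## C Gaussian Needles: Proof of Lemma 3.2

The case $d=1$ is trivial, so let $d\ge2$. Fix $N\ge2$ and put $h=N^{-3/4}$. We make $N$ noisy linear observations of $\mathbf Z\sim\gamma$. After $k$ of them, the conditional law of $\mathbf Z$ will be $\mathcal N(\mathbf a_k,S_k)$ with $0\prec S_k\preceq I$. Let $p_k$ be the mass that this law gives to $C$. Then $(p_k)$ is a martingale with $p_0=p$. Write $s_2(S)$ for the second largest eigenvalue of $S$.

**One step.** Condition on the first $k$ observations, and write $\mathbf Z=\mathbf a_k+S_k^{1/2}\mathbf U$ with $\mathbf U$ standard Gaussian. Choose a unit vector $\boldsymbol\theta$ with

$$\boldsymbol\theta\cdot\mathbb E[\mathbf U\,1_C(\mathbf Z)]=0,\qquad \boldsymbol\theta^\top S_k\boldsymbol\theta\ge s_2(S_k).$$

One exists in the span of two leading eigenvectors of $S_k$. The conditions are closed, so the choice can be made measurably.

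Observe $Y=\sqrt h\,\boldsymbol\theta\cdot\mathbf U+\sqrt{1-h}\,U'$, where $U'$ is a fresh standard normal variable. Given $Y$, the vector $\mathbf U$ has law $\mathcal N(\sqrt h\,Y\boldsymbol\theta,\ I-h\boldsymbol\theta\boldsymbol\theta^\top)$. Therefore

$$0\prec S_{k+1}=S_k-hS_k^{1/2}\boldsymbol\theta\boldsymbol\theta^\top S_k^{1/2}\preceq S_k,\qquad \operatorname{tr}S_{k+1}\le\operatorname{tr}S_k-h\,s_2(S_k). \tag{3}$$

Expand $\mathbb E[1_C(\mathbf Z)\mid\boldsymbol\theta\cdot\mathbf U]=\sum_jc_jH_j(\boldsymbol\theta\cdot\mathbf U)$ in orthonormal Hermite polynomials. Then $c_0=p_k$ and $\sum_jc_j^2\le1$, and $c_1=0$ by the choice of $\boldsymbol\theta$. Since $\mathbb E[H_j(\boldsymbol\theta\cdot\mathbf U)\mid Y]=h^{j/2}H_j(Y)$,

$$p_{k+1}-p_k=\sum_{j\ge2}c_jh^{j/2}H_j(Y),\qquad\text{so}\qquad \mathbb E(p_{k+1}-p_k)^2\le h^2. \tag{4}$$

**Passing to the limit.** By (3), $s_2(S_k)$ is non-increasing and $Nh\,s_2(S_N)\le d$. Martingale increments are orthogonal, so with (4) we get

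$$s_2(S_N)\le dN^{-1/4},\qquad \mathbb E(p_N-p)^2\le N^{-1/2}.$$

The laws of the terminal pairs $(\mathbf a_N,S_N)$ are tight, since $\mathbb E\|\mathbf a_N\|^2\le d$ and $S_N\preceq I$. Pass to a weakly convergent subsequence. By Skorokhod's representation theorem, we may assume $(\mathbf a_N,S_N)\to(\mathbf a,S)$ almost surely. The matrix $S\preceq I$ has rank at most one, so $S=\mathbf v\mathbf v^\top$ with $\|\mathbf v\|\le1$.

For each $N$, the measures $\mathcal N(\mathbf a_N,S_N)$ average to $\gamma$. Testing against bounded continuous functions gives $\mathbb E\gamma_{\mathbf a,\mathbf v}=\gamma$. Since $\gamma(\partial C)=0$, it follows that $\gamma_{\mathbf a,\mathbf v}(\partial C)=0$ almost surely. Weak convergence then gives $p_N\to\gamma_{\mathbf a,\mathbf v}(C)$ almost surely. As $p_N\to p$ in probability, $\gamma_{\mathbf a,\mathbf v}(C)=p$. ∎

## D Concavity Analysis

### D.1 Midpoint Inequalities

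For $\ell>0$ define $E_\ell(s,t)=-\ell^{-1}\log\frac{e^{-\ell s}+e^{-\ell t}}2$, and let $E_0(s,t)=(s+t)/2$. For $\sigma>0$ and $\alpha\in\mathbb R$,

$$\frac{E_\ell(s,t)-\alpha}{\sigma}=E_{\ell\sigma}\Big(\frac{s-\alpha}\sigma,\frac{t-\alpha}\sigma\Big). \tag{5}$$

**Lemma D.1.** *If $\ell\ge0$ and $\beta=E_\ell(s,t)\ge\ell$, then $\bar\Phi(s)+\bar\Phi(t)\ge2\bar\Phi(\beta)$.*

*Proof.* By symmetry, write $s=\beta+u$ and $t=\beta-v$ with $u\ge0$. Here $v=v(u)$ is determined by $e^{-\ell u}+e^{\ell v}=2$, or by $v=u$ if $\ell=0$. In both cases $0\le v\le u$ and $v'(u)=e^{-\ell(u+v)}$.

For fixed $\beta$, the function $u\mapsto\bar\Phi(\beta+u)+\bar\Phi(\beta-v)$ has derivative $\varphi(\beta-v)v'-\varphi(\beta+u)$. This is non-negative, because

$$\frac{\varphi(\beta-v)\,v'}{\varphi(\beta+u)}=\exp\Big((\beta-\ell)(u+v)+\frac{u^2-v^2}2\Big)\ge1 .$$

At $u=0$ the function equals $2\bar\Phi(\beta)$. ∎

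**Lemma D.2.** *Let $\lambda\ge0$ and $\mathbf r^0,\mathbf r^1\in\mathbb R^m$, and put $r_i=E_\lambda(r_i^0,r_i^1)$. If $F(\mathbf r)\ge\Phi(\lambda)$, then $F(\mathbf r^0)+F(\mathbf r^1)\le2F(\mathbf r)$.*

*Proof.* Put $p=F(\mathbf r)\in[1/2,1)$, and apply Lemma 3.2 to $C_{\mathbf r}$. Fix a needle with $\gamma_{\mathbf a,\mathbf v}(C_{\mathbf r})=p$, and parameterize it as $\mathbf a+\eta\mathbf v$ with $\eta$ standard normal. Constraint $i$ reads $\alpha_i+\sigma_i\eta\le r_i$, where $\alpha_i=\boldsymbol\nu_i\cdot\mathbf a$ and $\sigma_i=\boldsymbol\nu_i\cdot\mathbf v\in[-1,1]$.

The feasible values of $\eta$ form an interval with endpoints $-\beta_-$ and $\beta_+$, possibly infinite, and

$$\bar\Phi(\beta_+)+\bar\Phi(\beta_-)=1-p\le\bar\Phi(\lambda).$$

Hence $\beta_\pm\ge\lambda$.

If $\beta_+$ is finite, then $\beta_+=(r_i-\alpha_i)/|\sigma_i|$ for some $i$ with $\sigma_i>0$. With this same $i$, put $\beta_+^k=(r_i^k-\alpha_i)/|\sigma_i|$ for $k=0,1$. By (5), $\beta_+=E_{\lambda|\sigma_i|}(\beta_+^0,\beta_+^1)$. Since $\lambda|\sigma_i|\le\lambda\le\beta_+$, Lemma D.1 gives

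$$\bar\Phi(\beta_+^0)+\bar\Phi(\beta_+^1)\ge2\bar\Phi(\beta_+).$$

If $\beta_+=\infty$, put $\beta_+^k=\infty$, and the same inequality holds. Define $\beta_-^k$ in the same way, using a constraint with $\sigma_i<0$. The numbers $y_k=1-\bar\Phi(\beta_+^k)-\bar\Phi(\beta_-^k)\le1$ then satisfy $y_0+y_1\le2p$.

Keeping only the selected constraints shows that $\gamma_{\mathbf a,\mathbf v}(C_{\mathbf r^k})\le\max\{y_k,0\}$. If both $y_k$ are non-negative, the two masses sum to at most $2p$. Otherwise they sum to at most $1\le2p$. Averaging over the needles proves the lemma. ∎

### D.2 Proof of Theorem 1(i)

Let $\bar{\mathbf w}=(\mathbf w^0+\mathbf w^1)/2$. Lemma D.2 says that

$$G(\bar{\mathbf w})\ge\Phi(\lambda)\quad\Longrightarrow\quad G(\mathbf w^0)+G(\mathbf w^1)\le2G(\bar{\mathbf w}). \tag{6}$$

Suppose $G(\mathbf w^0),G(\mathbf w^1)\ge\Phi(\lambda)$ but $G(\bar{\mathbf w})<\Phi(\lambda)$. By (F1) and (F2), there is $s\in(0,1)$ with $G(s\bar{\mathbf w})=\Phi(\lambda)$, and then $G(s\mathbf w^0),G(s\mathbf w^1)>\Phi(\lambda)$. This contradicts (6).

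So $\{G\ge\Phi(\lambda)\}$ is midpoint convex, and by (6) $G$ is midpoint concave on it. Continuity gives convexity and concavity. ∎

### D.3 Proof of Theorem 1(ii)

We may assume $\Sigma\succ0$ and $G(\mathbf w^\circ)>\Phi(\lambda)$. For the general case, replace $(\mathbf w,\mathbf w^\circ)$ by $(s\mathbf w,s\mathbf w^\circ)$ with $s<1$, which makes both hypotheses strict. Then replace $\Sigma$ by $(1-\delta)\Sigma+\delta I$, and let first $\delta\to0$ and then $s\to1$.

Put $e(u)=(1-\exp(-\lambda u))/\lambda$ and

$$D(\mathbf r,\mathbf r')=\sum_i\partial_iF(\mathbf r)\,e(r_i'-r_i).$$

With $\mathbf u=\exp(-\lambda\mathbf r)$ and $\mathbf u'=\exp(-\lambda\mathbf r')$, the chain rule gives $D(\mathbf r,\mathbf r')=\nabla G(\mathbf u)\cdot(\mathbf u'-\mathbf u)$. By part (i),

$$D(\mathbf r,\mathbf r')\ge F(\mathbf r')-F(\mathbf r)\qquad\text{whenever }F(\mathbf r),F(\mathbf r')\ge\Phi(\lambda). \tag{7}$$

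Let $\mathbf r^\circ$ correspond to $\mathbf w^\circ$, and put $\Delta=F(\mathbf r^\circ)-\Phi(\lambda)>0$. We claim that

$$D(\mathbf r,\mathbf r^\circ)\ge\Delta\qquad\text{whenever }1/2\le F(\mathbf r)\le\Phi(\lambda). \tag{8}$$

Let $\mathbf r^+=\max\{\mathbf r,\mathbf r^\circ\}$ coordinatewise, so that $F(\mathbf r^+)>\Phi(\lambda)$. Since $r_i^+$ equals $r_i$ or $r_i^\circ$,

$$D(\mathbf r,\mathbf r^\circ)=D(\mathbf r,\mathbf r^+)+\sum_i\partial_iF(\mathbf r)\,e(r_i^\circ-r_i^+).$$

**Margins that decrease.** In the last sum, every non-zero factor $e(r_i^\circ-r_i^+)$ is negative and has $r_i=r_i^+$. For such $i$, (F3) gives $\partial_iF(\mathbf r)\le\partial_iF(\mathbf r^+)$. By (7), the sum is therefore at least

$$D(\mathbf r^+,\mathbf r^\circ)\ge F(\mathbf r^\circ)-F(\mathbf r^+).$$

**Margins that increase.** Let $\boldsymbol\rho(\tau)$ solve $\dot\rho_i=e(r_i^+-\rho_i)$ with $\boldsymbol\rho(0)=\mathbf r$. Each $\rho_i$ is non-decreasing and concave, and tends to $r_i^+$. Put $H(\tau)=F(\boldsymbol\rho(\tau))\ge1/2$, so that $H'(\tau)=D(\boldsymbol\rho(\tau),\mathbf r^+)$.

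Lemma D.2 with exponent $0$ shows that $\nabla^2F\preceq0$ wherever $F\ge1/2$. Hence

$$H''=\dot{\boldsymbol\rho}^\top\nabla^2F\,\dot{\boldsymbol\rho}+\nabla F\cdot\ddot{\boldsymbol\rho}\le0 .$$

Choose $\tau_*\ge0$ with $H(\tau_*)=\Phi(\lambda)$. By (7),

$$D(\mathbf r,\mathbf r^+)=H'(0)\ge H'(\tau_*)\ge F(\mathbf r^+)-\Phi(\lambda).$$

Adding the two bounds proves (8).

**Conclusion.** Let $J(t)=G((1-t)\mathbf w+t\mathbf w^\circ)$, and let $t_*<1$ be the first time at which $J\ge\Phi(\lambda)$. By part (i), $J\ge\Phi(\lambda)$ on $[t_*,1]$. At every $t<t_*$ with $J(t)\ge1/2$, (8) gives $(1-t)J'(t)\ge\Delta$. Since $J(0)\ge1/2$, the function $J$ stays at least $1/2$ on $[0,t_*]$ and satisfies $J(t)\ge J(0)+t\Delta$ there. This proves (1). ∎

### D.4 Proof of Corollary 3.1

Put $\lambda=\sqrt{1-q}$. For $a,b\ge\lambda$, the function $R(t)=M_q^t(a,b)\ge\lambda$ satisfies

$$R''=(1-q)R'^2/R\le\lambda R'^2 .$$

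So $e^{-\lambda R}$ is convex, and

$$e^{-\lambda M_q^t(a,b)}\le(1-t)e^{-\lambda a}+te^{-\lambda b}. \tag{9}$$

Since $\Phi(h_K(\boldsymbol\nu))\ge\gamma(K)$, we have $h_K\ge\lambda$ on the unit sphere, and likewise $h_L\ge\lambda$.

Take unit vectors $\boldsymbol\nu_1,\dots,\boldsymbol\nu_m$. The polyhedra with offsets $h_K(\boldsymbol\nu_i)$ and $h_L(\boldsymbol\nu_i)$ contain $K$ and $L$ respectively. By (9), monotonicity of $G$ and Theorem 1(i), the polyhedron with offsets $M^t_q(h_K(\boldsymbol\nu_i),h_L(\boldsymbol\nu_i))$ has measure at least $(1-t)\gamma(K)+t\gamma(L)$. Along a dense sequence of directions, these polyhedra decrease to $K_t$. This proves the inequality.

For optimality, take distinct $a,b\in(0,\lambda)$ close to $\lambda$. Let $K$ and $L$ exhaust the half-spaces $\{z_1\le a\}$ and $\{z_1\le b\}$. Since $K_t\subset\{z_1\le R(t)\}$, the inequality would give $\Phi(R(t))\ge(1-t)\Phi(a)+t\Phi(b)$. This is false for $0<t<1$, because $(\Phi\circ R)''=\varphi(R)R'^2(\lambda^2/R-R)>0$. ∎

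## E Topology of the Constraint Sets

### E.1 Proofs of Theorem 2 and Corollary 4.1

Put $\mathbf w(\mathbf x)=e^{-\lambda\mathbf r(\mathbf x)}$. Assumption 1 and monotonicity of $G$ give

$$P((1-t)\mathbf x+t\mathbf y)\ge G\big((1-t)\mathbf w(\mathbf x)+t\mathbf w(\mathbf y)\big). \tag{10}$$

(i) This follows from (10) and Theorem 1(i).

(ii) The point $\mathbf x^\circ$ exists because $P$ is continuous and $\operatorname{int}\mathcal X$ is dense in $\mathcal X$. Choose a closed ball $B\subset\mathcal X$ around $\mathbf x^\circ$ on which $P>\max\{p,\Phi(\lambda)\}$. Let $\mathbf y\in B$ and $\mathbf x\in\mathcal K_p$. If $p\ge\Phi(\lambda)$, then $[\mathbf x,\mathbf y]\subset\mathcal K_p$ by (i). If $p<\Phi(\lambda)$, the same follows from (10) and (1). Lemma B.1 now applies.

(iii) Let $P(\mathbf y)=p^*$ and $1/2\le P(\mathbf x)<p^*$. Then $P((1-t)\mathbf x+t\mathbf y)>P(\mathbf x)$ for all $t\in(0,1]$. This follows from (i) if $P(\mathbf x)\ge\Phi(\lambda)$, and from (10) and (1) otherwise. So $\mathbf x$ is not a local maximizer. ∎

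For Corollary 4.1, put $\lambda=\sqrt{1-q}$ and take $\mathbf x,\mathbf y\in\mathcal K_p$. Since $\Phi(r_i)\ge P$, all margins at $\mathbf x$ and $\mathbf y$ are at least $\lambda$. By $q$-concavity and (9), inequality (10) holds for this pair. Theorem 1(i) completes the proof. ∎

### E.2 Proof of Theorem 3

We use the outward-normal argument of Nazarov (2003). Let $\mu$ denote Gaussian surface measure.

**Lemma E.1.** *Let $C=\{\mathbf z:\boldsymbol\nu_i\cdot\mathbf z\le r_i\ \forall i\}$ have distinct unit normals and facets $Q_i$. Let $L\ge1$, and let $T_i\subset Q_i$ be Borel sets. Then the sets $T_i+(0,1/L]\boldsymbol\nu_i$ lie outside $C$, and*

$$\sum_{i:\,r_i\le L}\mu(T_i)\le5L\,\gamma\Big(\bigcup_i\big(T_i+(0,1/L]\boldsymbol\nu_i\big)\Big).$$

*Proof.* For $\mathbf z\in Q_i$ and $t>0$, the point of $C$ nearest to $\mathbf z+t\boldsymbol\nu_i$ is $\mathbf z$. So the sets in the union are disjoint and lie outside $C$. The $i$-th has measure $\mu(T_i)\int_0^{1/L}e^{-r_it-t^2/2}dt$. When $r_i\le L$, this is at least $e^{-3/2}\mu(T_i)/L\ge\mu(T_i)/(5L)$. ∎

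**Step 1: Reduction.** The function $V$ is continuous on $\mathcal X$, so $V<\epsilon_0$ on a ball around $\mathbf x^\circ$. By Lemma B.1, it suffices to prove that $V\le\epsilon$ on $[\mathbf y,\mathbf x_1]$ whenever $\mathbf y,\mathbf x_1\in\mathcal X$ satisfy $V(\mathbf y)<\epsilon_0$ and $V(\mathbf x_1)\le\epsilon$.

Fix $\epsilon'\in(\epsilon,1/2)$, and add independent $\mathcal N(0,\delta^2)$ variables to the entries of $\mathbf b$. This preserves Assumption 2 and makes $V$ smooth. For small $\delta$ we still have $V(\mathbf y)<\epsilon_0$ and $V(\mathbf x_1)<\epsilon'$. We prove, for the perturbed problem, that

$$\nabla V(\mathbf x)\cdot(\mathbf x-\mathbf y)>0\qquad\text{whenever }\mathbf x\in\mathcal X\text{ and }V(\mathbf x)=\epsilon'. \tag{11}$$

Then $V\le\epsilon'$ on the segment, since otherwise its next return to the level $\epsilon'$ would contradict (11). Letting $\delta\to0$ and then $\epsilon'\to\epsilon$ gives the claim.

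**Step 2: The radial derivative.** For a standard Gaussian vector $\mathbf Z$, write

$$(\mathbf A\mathbf x-\mathbf b)_i=\sigma_i(\mathbf x)(\boldsymbol\nu_i\cdot\mathbf Z-r_i),\qquad (\mathbf A\mathbf y-\mathbf b)_i=-\sigma_i(\mathbf y)\,s_i(\mathbf Z),\qquad s_i(\mathbf z)=r_i^\circ-\boldsymbol\nu_i^\circ\cdot\mathbf z .$$

Each of the families $(\boldsymbol\nu_i)$ and $(\boldsymbol\nu_i^\circ)$ consists of linearly independent unit vectors. Also $r_i^\circ\ge0$, because $V(\mathbf y)<1/2$.

Let $Q_i$ be the facets of $C=\{\mathbf z:\boldsymbol\nu_i\cdot\mathbf z\le r_i\ \forall i\}$. When $\mathbf x$ moves with velocity $\mathbf x-\mathbf y$, the facet $Q_i$ moves inward with normal velocity $\sigma_i(\mathbf y)s_i/\sigma_i(\mathbf x)$. Hence

$$\nabla V(\mathbf x)\cdot(\mathbf x-\mathbf y)=\sum_i\frac{\sigma_i(\mathbf y)}{\sigma_i(\mathbf x)}\int_{Q_i}s_i\,d\mu .$$

Put $L=\sqrt{2\log(m/\epsilon_0)}\ge1$, so that $m\varphi(L)\le\epsilon_0$. Using $s_i\ge1/L-(1/L-s_i)_+$, Assumption 2 and (F4), we obtain

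$$\nabla V(\mathbf x)\cdot(\mathbf x-\mathbf y)\ \ge\ \frac{\epsilon'}{2\kappa L}-\kappa\sum_i\int_{Q_i}(1/L-s_i)_+\,d\mu . \tag{12}$$

**Step 3: Small slack at $\mathbf y$ is rare.** Let $U(t)=\gamma(\min_is_i<t)$, so that $U(0)<\epsilon_0$. The derivative $U'(t)$ is the Gaussian surface area of $\{\min_is_i\ge t\}$. Facets with offset above $L$ contribute at most $m\varphi(L)$, and Lemma E.1 bounds the others. Thus

$$U'\le5LU+\epsilon_0 .$$

Grönwall's inequality gives $U(2/L)\le C_1\epsilon_0$, with $C_1=3e^{10}$.

Take $C_0=40C_1$. The hypothesis of the theorem then implies $C_1\epsilon_0\le1/2$. By (F4), and since $\bar\Phi(a+t)\le\bar\Phi(a)e^{-t^2/2}$ for $a,t\ge0$,

$$U(2/L-t)\le C_1\epsilon_0\,e^{-t^2/2}\qquad(t\ge0). \tag{13}$$

**Step 4: The negative term in (12).** Apply Lemma E.1 to $C$ with $T_i=Q_i\cap\{s_i<1/L-t\}$. Each $s_i$ is $1$-Lipschitz, so the union in the lemma lies in $\{\min_is_i<2/L-t\}$. Using (13) and integrating over $t\ge0$ gives

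$$\sum_{i:\,r_i\le L}\int_{Q_i}(1/L-s_i)_+\,d\mu\le5LC_1\epsilon_0\sqrt{\pi/2}\le7C_1L\epsilon_0 .$$

Now let $r_i>L$. We have $(1/L-s_i)_+\le1+(\boldsymbol\nu_i^\circ\cdot\mathbf Z)_+$. Conditionally on $\boldsymbol\nu_i\cdot\mathbf Z=r_i$, the variable $\boldsymbol\nu_i^\circ\cdot\mathbf Z$ has mean at most $r_i$ and variance at most $1$. So the integral over $Q_i$ is at most

$$(r_i+2)\varphi(r_i)\le(L+2)\varphi(L).$$

These facets contribute at most $3L\epsilon_0$ in total.

The sum in (12) is therefore at most $10C_1L\epsilon_0$. Since $\epsilon'>\epsilon\ge20C_1\kappa^2L^2\epsilon_0$, the right side of (12) is positive. This proves (11) and the theorem. ∎
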